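# The Shmoys–Tardos bound is optimal for generalized assignment with job limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generalized assignment problem in which each machine also has a limit on the number of jobs it may receive. The rounding of Shmoys and Tardos respects such limits. Suppose that the processing times are integers of size at most $t$, and that some schedule within the limits has cost $C$ and makespan $T\ge t$. Then the rounding finds one of cost at most $C$ and makespan at most $T+t-1$.

We prove that, with job limits, this bound cannot be lowered by a single unit. For all fixed integers $2\le t\le T$, it is NP-hard to distinguish optimal makespan at most $T$ from optimal makespan at least $T+t-1$. This holds even if there are no costs, each job has one length and at most two eligible machines, and all machines must receive the same number of jobs. Hence, unless P = NP, the best approximation ratio for makespan with job limits is exactly 2.

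If jobs may have more than two eligible machines, the factor 2 remains optimal when the limits can be slightly exceeded. We also obtain almost polynomial hardness for max-min allocation with eligibility constraints and equal numbers of items, assuming that NP has no quasi-polynomial-time algorithms. None of these lower bounds is claimed for the problem without job limits.

*Key words:* Hardness of approximation, generalized assignment problem, unrelated parallel machines, cardinality constraints.

## 1. Introduction

In the generalized assignment problem, $n$ jobs are to be distributed among $m$ machines. Placing job $j$ on machine $i$ adds $p_{ij}\ge 0$ to the *load* of that machine and $c_{ij}$ to the cost. We allow $p_{ij}=\infty$, and call $i$ *eligible* for $j$ if $p_{ij}$ is finite. The *makespan* is the largest load. In this paper each machine $i$ also has an integer *job limit* $b_i$, and a schedule is *admissible* if it puts at most $b_i$ jobs on each machine $i$.

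Three special cases will be used. In a *restricted assignment* instance, each job has one *length*, which is its processing time on every eligible machine. A *graph instance* is a restricted assignment instance in which each job has at most two eligible machines. An instance is *balanced* if $b_i=n/m$ for all $i$.

Lenstra, Shmoys and Tardos [9] treated the problem with neither costs nor limits. They approximated the makespan within a factor of 2, and proved that every factor below $3/2$ is NP-hard. Shmoys and Tardos [14] achieved the factor 2 with no increase in cost. Citing the $3/2$ bound, they expected that little improvement was possible. Saha and Srinivasan [13] established the same guarantee with job limits.

In fact, the rounding of [14] already respects job limits. It divides a machine into as many slots as the machine has fractional jobs, rounded up, and puts at most one job in each slot. It therefore controls three quantities at once: the cost, the loads, and the number of jobs on each machine. We ask whether any efficient algorithm can improve on this combined guarantee.

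Earlier work does not decide this under the assumption P ≠ NP. With job limits, identical machines admit an approximation scheme [5]. For unrelated machines we know of no published NP-hardness bound above $3/2$. Without limits, graph instances have a $1.75$-approximation algorithm [7], and the optimum of a restricted assignment instance can be estimated within $33/17+\varepsilon$ [15].

The closest result is due to Azar, Panigrahi and Vardi [2]. Assuming the Almost-Exponential Time Hypothesis, they exclude a polynomial-time $(2-\varepsilon)$-approximation on unrelated machines, even without limits. Their proof passes through the max-min degree arborescence problem, which has a constant-factor approximation in expected quasi-polynomial time [10]. That route is therefore unlikely to give NP-hardness for small $\varepsilon$. Their instances also have only two finite processing times, and such instances can be approximated within $2-1/\mathrm{polylog}\,n$ in quasi-polynomial time [3].

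Our main result is that, with job limits, the guarantee of the Shmoys–Tardos rounding is exactly the best possible unless P = NP. This holds for every integer makespan $T$ and every integer bound $t$ on the processing times with $2\le t\le T$, and already for balanced graph instances without costs. Thus the requirement that all machines receive equally many jobs raises the best ratio for graph instances from at most $1.75$ to exactly 2. Even the ratio $2-(\log n)^{-c}$ is NP-hard to achieve, for every constant $c>0$.

The reduction starts from a standard fact about orientations with prescribed degrees (see [8]): when all limits are tight, the jobs that leave their initial machines form a flow. The new ingredient is a machine at which two parts of this flow cross. A long job can enter that machine, without causing the worst possible load, only if a stream of short jobs is already passing through it. One stream can serve any number of such machines in succession, but no new stream can begin at any of them. Streams can therefore represent the labels in a label cover problem.

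Section 2 proves the main result. Section 3 treats limits that may be exceeded, and Section 4 treats the max-min objective. The limits are essential in all of our proofs. We do not settle whether $2-\varepsilon$ is NP-hard without them.

## 2. The main result

We first record the upper bound in its sharp integral form. This is the argument of [14, Theorem 2.1] with two small observations added.

**Theorem 2.1** (after [14]; see also [13]). *Let $1\le t\le T$ be integers, and let all finite processing times be integers in $[0,t]$. If an admissible schedule of cost at most $C$ and makespan at most $T$ exists, then one of cost at most $C$ and makespan at most $T+t-1$ can be found in polynomial time.*

**Proof.** Find a vector $x\ge0$, supported on the eligible pairs, such that

$$
\sum_{i,j}c_{ij}x_{ij}\le C,\qquad \sum_i x_{ij}=1\ \text{ for all } j,\qquad \sum_j p_{ij}x_{ij}\le T\ \text{ and }\ \sum_j x_{ij}\le b_i\ \text{ for all } i.
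$$

For each machine $i$, list its positive fractions $x_{ij}$ by nonincreasing $p_{ij}$. Cut the list into $\lceil\sum_jx_{ij}\rceil\le b_i$ consecutive slots, splitting fractions where necessary, so that every slot but the last has mass 1. This gives a fractional matching of all jobs to slots. By the integrality of the bipartite matching polytope, we can find a matching in its support that covers all jobs and has cost at most $C$. The resulting schedule is admissible.

Fix a machine. Let $P_s$ be the largest processing time in its slot $s$, and let $W_s$ be the fractional load in that slot. If every $P_s$ is zero, the machine has load zero. Otherwise let $q$ be the last index with $P_q>0$. Then $W_q>0$, and $P_{s+1}\le W_s$ for $s<q$. The load is thus at most

$$
P_1+\sum_{s<q}W_s\le t+T-W_q<T+t .
$$

Since the load is an integer, it is at most $T+t-1$. □

**Theorem 2.2.** *Fix integers $2\le t\le T$. For balanced graph instances with lengths in $\{0,1,t\}$ and no costs, it is NP-hard to distinguish between the following two cases:*

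(a) *some admissible schedule has makespan at most $T$;*

(b) *every admissible schedule has makespan at least $T+t-1$.*

We reduce from *label cover*. An instance $G$ consists of a bipartite graph $(U,V,E)$ with $E\neq\emptyset$, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e$. A labeling $\ell:U\cup V\to\Sigma$ *satisfies* the edge $e=(u,v)$ if $\pi_e(\ell(u))=\ell(v)$. Let $\operatorname{val}(G)$ be the largest fraction of edges that one labeling satisfies. We use two known results.

**(LC1)** (PCP theorem [1] and parallel repetition [12].) There is a constant $\beta>0$ with the following property. For every integer $k\ge1$, a 3-CNF formula of size $s$ can be transformed in time $s^{O(k)}$ into an instance $G$ such that $\operatorname{val}(G)=1$ if the formula is satisfiable, and $\operatorname{val}(G)\le2^{-\beta k}$ otherwise.

**(LC2)** (Dinur and Steurer [6], building on [11].) For every constant $c>0$, it is NP-hard to distinguish $\operatorname{val}(G)=1$ from $\operatorname{val}(G)\le(\log N)^{-c}$. Here $N$ is the size of $G$, with the alphabet and the maps listed explicitly.

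We describe the scheduling instance by a directed multigraph whose nodes are the machines. Each arc is a job whose eligible machines are its two ends. In a given schedule, an arc is *moved* if it is assigned to its head. Machine $i$ may also have some number $\phi_i$ of *fixed* jobs, for which it is the only eligible machine. We shall specify integers $\delta(i)$ that sum to zero, and set

$$
b_i=\phi_i+\operatorname{outdeg}(i)+\delta(i).
$$

The limits then sum to the number of jobs, so an admissible schedule meets every limit with equality. Consequently, a schedule is admissible if and only if

$$
\#\{\text{moved arcs entering }i\}-\#\{\text{moved arcs leaving }i\}=\delta(i)\qquad\text{for every machine } i. \tag{1}
$$

The multigraph for $G$ is the union of *test paths* and *rails*.

*Test paths.* For each edge $e=(u,v)$, create machines $a_e$ and $z_e$, with $\delta(a_e)=-1$ and $\delta(z_e)=1$. For each label $\alpha\in\Sigma$, join them by a path through four new machines:

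$$
a_e\xrightarrow{\;0\;}f_{e\alpha}\xrightarrow{\;t\;}g_{e\alpha}\xrightarrow{\;0\;}f'_{e\alpha}\xrightarrow{\;t\;}g'_{e\alpha}\xrightarrow{\;0\;}z_e .
$$

The number above an arc is its length. The third arc is the *middle arc* of $(e,\alpha)$. The machines $g_{e\alpha}$ and $g'_{e\alpha}$ are called *gates*. The gate $g_{e\alpha}$ *belongs to* the pair $(u,\alpha)$, and the gate $g'_{e\alpha}$ belongs to the pair $(v,\pi_e(\alpha))$. Every gate has $T-t$ fixed jobs of length 1.

*Rails.* For each vertex $w\in U\cup V$, create machines $s_w$ and $r_w$, with $\delta(s_w)=-t$ and $\delta(r_w)=t$. For each $\alpha\in\Sigma$, let $g_1,\dots,g_d$ be the gates that belong to $(w,\alpha)$, in any order. Create new machines $h_1,\dots,h_d$ and form the *rail* of $(w,\alpha)$:

$$
s_w\overset{0}{\Longrightarrow}g_1\overset{1}{\Longrightarrow}h_1\overset{0}{\Longrightarrow}g_2\overset{1}{\Longrightarrow}h_2\overset{0}{\Longrightarrow}\cdots\overset{0}{\Longrightarrow}g_d\overset{1}{\Longrightarrow}h_d\overset{0}{\Longrightarrow}r_w .
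$$

Each double arrow is a *bundle* of $t$ parallel arcs, each of the indicated length. If $d=0$, the rail is a single bundle of length-zero arcs from $s_w$ to $r_w$.

All other values $\delta(i)$ are zero. Finally, add fixed jobs of length zero until every limit equals the largest one. This affects neither (1) nor the loads, and it makes the instance balanced. Call the result $I(G,t,T)$. It can be constructed in time polynomial in $T$ and the size of $G$.

Consider a gate in some schedule. Let $y\in\{0,1\}$ indicate whether its entering arc of length $t$ is moved. Let $q\in\{0,\dots,t\}$ be the number of moved arcs in its leaving bundle. All other arcs at the gate have length zero, so its load is

$$
(T-t)+(t-q)+ty=T-q+ty. \tag{2}
$$

**Lemma 2.3.** *If $\operatorname{val}(G)=1$, then $I(G,t,T)$ has an admissible schedule of makespan at most $T$.*

**Proof.** Let $\ell$ satisfy every edge. For each vertex $w$, move all arcs of the rail of $(w,\ell(w))$. For each edge $e=(u,v)$, move the test path of $(e,\ell(u))$. Move nothing else. Then (1) holds.

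At a machine that is not a gate, all eligible jobs together have length at most $t\le T$. A gate with $y=0$ has load at most $T$ by (2). A gate with $y=1$ lies on the test path of some $(e,\ell(u))$, where $e=(u,v)$. It belongs either to $(u,\ell(u))$ or to $(v,\pi_e(\ell(u)))=(v,\ell(v))$. In both cases its rail is moved, so $q=t$ and its load is $T$. □

The next lemma shows that no stream can begin at a gate. Call a machine *idle* if no arc incident with it is moved.

**Lemma 2.4.** *Consider an admissible schedule of $I(G,t,T)$ in which every gate has load at most $T+t-2$. If no arc in the first bundle of a rail is moved, then every gate on that rail is idle.*

**Proof.** Let $g$ be a gate whose entering bundle contains no moved arc. Then exactly $y$ moved arcs enter $g$, and by (1) exactly $y$ moved arcs leave it. In particular, $q\le y$. If $y=1$, then (2) gives $g$ a load of at least $T+t-1$, contrary to the hypothesis. Hence $y=0$ and $g$ is idle.

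The machine $h$ that follows $g$ on the rail is entered only by arcs from $g$. By (1), no arc leaving $h$ is moved. The lemma follows by induction along the rail. □

**Lemma 2.5.** *If $I(G,t,T)$ has an admissible schedule in which every gate has load at most $T+t-2$, then $\operatorname{val}(G)\ge 1/t^2$.*

**Proof.** For each vertex $w$, let $L(w)$ be the set of labels $\alpha$ such that some arc in the first bundle of the rail of $(w,\alpha)$ is moved. No arc enters $s_w$, so by (1) exactly $t$ moved arcs leave it. Therefore $1\le|L(w)|\le t$.

Call a pair $(e,\alpha)$ *active* if its middle arc is moved. Suppose that $(e,\alpha)$ is active, where $e=(u,v)$. Then $g_{e\alpha}$ is not idle. By (1) at $f'_{e\alpha}$, the arc from $f'_{e\alpha}$ to $g'_{e\alpha}$ is moved, so $g'_{e\alpha}$ is not idle either. Lemma 2.4 now gives

$$
\alpha\in L(u)\qquad\text{and}\qquad \pi_e(\alpha)\in L(v). \tag{3}
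$$

Flow can pass between a test path and a rail at a gate, so an individual edge need not have an active pair. We count the active pairs with a cut instead. Let $A$ consist of all machines $a_e$ and $f_{e\alpha}$, together with all machines on the rails of vertices of $U$, including the ends of those rails. Thus $A$ contains every gate $g_{e\alpha}$ and no gate $g'_{e\alpha}$. No arc enters $A$, and the arcs leaving $A$ are exactly the middle arcs. The values $\delta(s_u)$ and $\delta(r_u)$ cancel, so $\sum_{i\in A}\delta(i)=-|E|$. Summing (1) over $A$ shows that there are exactly $|E|$ active pairs.

Now choose $\ell(w)$ uniformly from $L(w)$, independently for all $w$. For an active pair $(e,\alpha)$ with $e=(u,v)$, consider the event

$$
\ell(u)=\alpha\quad\text{and}\quad\ell(v)=\pi_e(\alpha).
$$

By (3) it has probability at least $1/t^2$, and it implies that $e$ is satisfied. For a fixed edge, the events for different $\alpha$ are disjoint. The expected number of satisfied edges is therefore at least $|E|/t^2$. □

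**Proof of Theorem 2.2.** Apply (LC1) with a constant $k$ such that $2^{-\beta k}<1/t^2$, and construct $I(G,t,T)$. If the formula is satisfiable, Lemma 2.3 gives case (a). Otherwise $\operatorname{val}(G)<1/t^2$. Since loads are integers, Lemma 2.5 then gives case (b). □

The reduction remains polynomial when $t$ grows with the instance. This lets us exclude ratios that tend to 2. We can also dispense with jobs of length zero.

**Corollary 2.6.** *Consider the problem of finding an admissible schedule of minimum makespan for balanced graph instances with three positive lengths.*

(i) *Unless* P = NP, *there is no polynomial-time algorithm with ratio $2-(\log n)^{-c}$ for any constant $c>0$. In particular, there is none with a constant ratio below 2.*

(ii) *Unless every problem in* NP *can be solved in quasi-polynomial time, there is no quasi-polynomial-time algorithm with ratio $2-2^{-(\log n)^{1-\gamma}}$ for any constant $\gamma\in(0,1)$.*

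**Proof.** Take $I(G,t,t)$, let $b=n/m$, and replace each length $p$ by $bp+1$. In an admissible schedule each machine has exactly $b$ jobs, so a load $\lambda$ becomes $b(\lambda+1)$. The optimum is now at most $b(t+1)$ if $\operatorname{val}(G)=1$, and at least $2bt$ if $\operatorname{val}(G)<1/t^2$. Any ratio below $2-2/(t+1)$ distinguishes these cases. Inputs of bounded size can be decided directly, so we may assume below that $N$ and $s$ are large.

For (i), use (LC2) with exponent $2c+3$, and put $t=\lceil(\log N)^{c+1}\rceil$. Then $(\log N)^{-(2c+3)}<1/t^2$. The number $n$ of jobs is polynomial in $N$, so $(\log n)^{-c}>2/(t+1)$.

For (ii), use (LC1) with $k=\lceil(\log s)^{1/\gamma}\rceil$, and put $t=\lfloor2^{\beta k/3}\rfloor$. Then $2^{-\beta k}<1/t^2$. The reduction takes quasi-polynomial time, and $\log n=O(k\log s)=O(k^{1+\gamma})$. Hence

$$
(\log n)^{1-\gamma}=O(k^{1-\gamma^2})=o(\log t),
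$$

which gives $2^{-(\log n)^{1-\gamma}}>2/(t+1)$. □

Conversely, the ratio 2 is attained for every instance with job limits. Scale the processing times to integers and perform a bisection search on $T$. At each step, delete the pairs with $p_{ij}>T$ and apply Theorem 2.1 with $t=T$. (Makespan zero can be tested by matching.) Thus, unless P = NP, the best constant ratio is exactly 2 for unrelated machines, for restricted assignment, and for graph instances, in each case with job limits.

**Remark.** Costs can take the place of eligibility. Let every job have its length on all machines. Give it cost 0 on its formerly eligible machines and cost 1 elsewhere, and set $C=0$. Theorem 2.2 then shows that Theorem 2.1 is optimal even for identical machines with equal limits and costs in $\{0,1\}$.

## 3. Job limits that may be exceeded

The proof of Theorem 2.2 uses exact conservation at every machine. One might therefore hope to beat the factor 2 by allowing each machine a few additional jobs. For restricted assignment, even polynomially many additional jobs do not help.

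**Theorem 3.1.** *Assume* P ≠ NP. *For every $\varepsilon\in(0,1)$ there is an $\eta>0$ such that, for every $\gamma\in(0,1)$, no polynomial-time algorithm performs the following task. Given $T$ and a restricted assignment instance that has an admissible schedule of makespan at most $T$, find a schedule of makespan at most $(2-\varepsilon)T$ in which each machine $i$ receives at most $(1+\eta)b_i+n^{1-\gamma}$ jobs.*

**Proof.** Trevisan [16] showed that, unless P = NP, set cover with sets of size at most $d$ cannot be approximated in polynomial time within $\ln d-O(\ln\ln d)$. Fix $d$ so large that the ratio $4/\varepsilon$ is excluded, and put $\eta=\varepsilon/(8d)$. We show that an algorithm for the stated task would achieve this ratio.

Let $\mathcal S$ be a family of nonempty sets, each of size at most $d$, with union $X$. Let $N=\sum_{S\in\mathcal S}|S|$, and let $K\ge1$ be an integer. We construct an instance in terms of an integer $T$ to be fixed below.

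There is one machine $r$ with limit $KT$. For each set $S=\{x_1,\dots,x_k\}$, create a rail

$$
g_{S,1}\overset{1}{\Longrightarrow}h_{S,1}\overset{0}{\Longrightarrow}g_{S,2}\overset{1}{\Longrightarrow}\cdots\overset{0}{\Longrightarrow}g_{S,k}\overset{1}{\Longrightarrow}h_{S,k}\overset{0}{\Longrightarrow}r ,
$$

in which every bundle has $T$ arcs. As before, each arc is a job that is eligible at its two ends. Each gate $g_{S,l}$ has limit $T+1$, and each machine $h_{S,l}$ has limit $T$. The gate $g_{S,l}$ *represents* the element $x_l$. For each $x\in X$ there is an *element job* of length $T$, whose eligible machines are the gates that represent $x$.

The number of jobs is $n\le(2T+1)N$. We can therefore choose $T$, polynomial in $N$, so that

$$
n^{1-\gamma}+2\le\eta T. \tag{4}
$$

Suppose that at most $K$ sets cover $X$. Move all arcs on their rails and no others, and put each element job on a gate of one of these rails. A gate on a moved rail receives at most $T$ jobs of length zero and at most one element job. Every other machine except $r$ receives exactly $T$ jobs, each of length at most 1. Machine $r$ receives at most $KT$ jobs, all of length zero. This schedule is admissible and has makespan at most $T$.

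Now consider any schedule with the properties required in the theorem. By (4), each machine other than $r$ receives at most

$$
(1+\eta)(T+1)+n^{1-\gamma}\le T+2\eta T
$$

jobs. Each such machine is the tail of exactly $T$ arcs. Hence the number of moved arcs drops by at most $2\eta T$ from one bundle of a rail to the next.

Call $S$ *used* if a gate on its rail receives an element job. The used sets cover $X$. If a gate receives an element job and $q$ arcs of its leaving bundle are moved, then its load is $2T-q$. It follows that $q\ge\varepsilon T$. Fewer than $2d$ machines lie between this gate and $r$. So the last bundle of the rail of a used set has at least

$$
\varepsilon T-4d\eta T=\varepsilon T/2
$$

moved arcs. By (4), machine $r$ receives at most $(1+\eta)KT+\eta T\le2KT$ jobs. There are consequently at most $4K/\varepsilon$ used sets.

Run the supposed algorithm for $K=1,\dots,|\mathcal S|$, stopping each run at its polynomial time bound and discarding invalid outputs. Return the smallest cover found. The run in which $K$ equals the optimum succeeds, so this is a $(4/\varepsilon)$-approximation algorithm, a contradiction. □

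We leave open how large $\eta$ can be as a function of $\varepsilon$. Our choice of $d$ makes it exponentially small in $1/\varepsilon$.

## 4. Maximizing the minimum load

We now regard the machines as agents and the jobs as items, and seek to maximize the least total value that an agent receives. In the *balanced max-min problem with eligibility constraints*, every item must be given to an eligible agent, and every agent must receive exactly $n/m$ items. Eligibility is a hard constraint here, also for items of value zero.

Without the condition on the number of items, Chakrabarty, Chuzhoy and Khanna [4] give a polylogarithmic approximation in quasi-polynomial time. They also give a polynomial-time $(2+\varepsilon)$-approximation when each item has at most two eligible agents. Under the assumptions below, neither guarantee extends to the balanced problem.

**Theorem 4.1.** *Consider the balanced max-min problem with eligibility constraints, where each item has at most two eligible agents and the same value for both.*

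(i) *Unless* P = NP, *it has no polynomial-time approximation within $(\log n)^c$ for any constant $c>0$.*

(ii) *Unless every problem in* NP *can be solved in quasi-polynomial time, it has no quasi-polynomial-time approximation within $2^{(\log n)^{1-\gamma}}$ for any constant $\gamma\in(0,1)$.*

**Proof.** We complement the schedules of $I(G,t,t)$, an idea also used in [3] to relate the two objectives. Delete the fixed jobs, which all have length zero because $T=t$. Let $b_i=\operatorname{outdeg}(i)+\delta(i)$ be the remaining limits.

Each arc becomes an item, whose value is its length and whose eligible agents are its two ends. Agent $i$ must receive exactly $\deg(i)-b_i$ of these items, where $\deg(i)$ counts all arcs at $i$. Each agent that is not a gate also gets a private item of value $t$, for which it is the only eligible agent. Finally, add private items of value zero so that all agents must receive the same total number of items.

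Given an allocation, assign each job to the end of its arc that does *not* receive the corresponding item. This is a bijection between balanced allocations and admissible schedules. The arcs at a gate have total length $2t$, so a gate with load $\lambda$ in the schedule has value $2t-\lambda$ in the allocation. Every other agent has value at least $t$.

If $\operatorname{val}(G)=1$, then Lemma 2.3 gives an allocation in which every agent has value at least $t$. If $\operatorname{val}(G)<1/t^2$, then by Lemma 2.5 every admissible schedule has a gate with load at least $2t-1$. Every balanced allocation then leaves some agent with value at most 1. Hence any approximation ratio below $t$ distinguishes the two cases.

The number of items is polynomial in $t$ and the size of $G$. For large inputs, the two choices of parameters in the proof of Corollary 2.6 therefore give $t>(\log n)^c$ and $t>2^{(\log n)^{1-\gamma}}$, respectively. □
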